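# THE WORST CASE CURVATURE OF CENTRAL PATHS IN THE PLANE AND IN POLYTOPES WITH FEW FACETS

Claude

*Autonomous unpublished manuscript*

We prove that a central path of a compact polygon described by $m$ inequalities has total curvature at most $(m-2)\pi$, and that no smaller bound is valid. This settles the continuous Hirsch conjecture in the plane, with the exact constant. The same bound holds for semidefinite programs in two variables with $m\times m$ matrices and a compact, strictly feasible region. We also show that, for each fixed $k$, the worst case over $n$-dimensional polytopes with $n+k$ facets has order $n^k$.

Keywords: Linear programming; central path; total curvature; continuous Hirsch conjecture; harmonic function.

## 1. Introduction

This paper concerns the amount of turning that a single central path can do. In [Dedieu & Shub, 2005] the central paths of a polytope are studied as the orbits of the Newton vector field of its logarithmic barrier. The cellular structure of this flow led those authors to conjecture that total curvature is $O(n)$ in dimension $n$. Write $K(n,m)$ for the supremum of the total curvature over compact $n$-dimensional polytopes described by $m$ inequalities. An average form of the conjecture is proved in [Dedieu *et al.*, 2005], and their theorem also gives

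$$K(n,m)\le 2\pi(n-1)\binom{m-1}{n}. \tag{1}$$

The worst case form was refuted in [Deza *et al.*, 2009] by means of exponentially many redundant inequalities. In [Deza *et al.*, 2008] one finds polygons whose central paths have total curvature about $\pi m$, together with the corrected conjecture $K(n,m)=O(m)$, known as the continuous Hirsch conjecture. That conjecture fails when $n$ grows proportionally to $m$ [Allamigeon *et al.*, 2018]. In the plane, the published upper bounds known to us are quadratic in $m$. The planar problem is examined in [De Loera *et al.*, 2012], where the path is placed on a hyperbolic curve and its curvature is bounded by counting inflection points. As reported there, one oval of a hyperbolic curve can carry quadratically many inflection points [Brugallé & López de Medrano, 2012], so hyperbolicity alone does not make this count linear.

Our main result is the exact value

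$$K(2,m)=(m-2)\pi,\qquad m\ge3.$$

The upper bound is Theorem 4.1 and its sharpness is Theorem 5.1. The upper bound also holds for semidefinite and hyperbolic programs in two variables with compact feasible region. To prove it we attach to each horizontal chord of the region a bounded harmonic function on a half plane, which increases with the height of the chord. As the chord rises, each turning point of the path joins two positive nodal domains or splits a negative one, and the boundary values limit the number of such events. Counting critical points through level sets and the maximum principle is classical; see [Morse, 1947]. What is new here is the monotone family to which the method is applied.

We then consider the opposite regime, in which $k=m-n$ is fixed. Theorem 5.2 shows that $K(n,n+k)$ has order $n^k$, so a single path attains (1) up to a factor depending only on $k$. Thus the $O(n)$ conjecture, which holds for simplices by (1), fails as soon as one more facet is allowed. The last section gives an explicit example with $n+2$ facets. Our lower bounds use a strong affine stretching of the polytope and imply nothing about iteration counts. We do not determine $K(n,m)$ in general.

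## 2. Total Curvature is a Count of Turning Points

Let $\mathcal P\subset\mathbb R^n$ be a compact polytope given by $A_ix\ge b_i$, $1\le i\le m$, and assume that all the inequalities are strict at some point. Redundant and repeated inequalities are allowed, and each is counted in $m$. Put

$$f(x)=\sum_{i=1}^m\ln(A_ix-b_i).$$

More generally, let $S$ be an affine map from $\mathbb R^n$ to the real symmetric $m\times m$ matrices. Assume that $\mathcal P=\{x:S(x)\succeq0\}$ is compact and that $S$ is positive definite somewhere, and put $f=\ln\det S$. We call such a map *admissible*. Polytopes correspond to diagonal $S$.

In both cases $f$ is analytic on $\operatorname{Int}\mathcal P$, has negative definite Hessian, and tends to $-\infty$ at the boundary. For $c\ne0$ and $t\in\mathbb R$, let $\gamma(t)$ be the maximizer of $f(x)-t\langle c,x\rangle$, so that

$$\operatorname{grad}f(\gamma(t))=tc.$$

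The *central path* is the part $t>0$. These curves are the nonconstant orbits of the Newton vector field in $\operatorname{Int}\mathcal P$ [Dedieu & Shub, 2005, Lemma 2.2]. We call the whole curve, $t\in\mathbb R$, the *complete path*. Since $\gamma'=(\operatorname{hess}f)^{-1}c$, we have $\langle c,\gamma'\rangle<0$. The *total curvature* is the length of the spherical curve $\gamma'/\|\gamma'\|$.

**Definition 2.1.** A real function on an interval has at least $N$ *sign changes* if it takes nonzero values of alternating signs at $N+1$ increasing points.

**Lemma 2.1.** *Let $n=2$. Suppose that $\langle w,\gamma'\rangle$ has at most $N$ sign changes for every $w$ not parallel to $c$. Then the total curvature of $\gamma$ is at most $N\pi$.*

*Proof.* Write the unit tangent as $(\cos\vartheta(t),\sin\vartheta(t))$ with $\vartheta$ analytic. The total curvature is

$$\int|\vartheta'(t)|\,dt=\int_0^\pi\#\{t:\vartheta(t)\equiv\theta \bmod \pi\}\,d\theta.$$

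By Sard's theorem, for almost every $\theta$ the values of $t$ counted on the right are simple zeros of $\langle w,\gamma'\rangle$, where $w=(-\sin\theta,\cos\theta)$. There are at most $N$ of them. ■

This is the planar case of the integral geometry used in [Dedieu *et al.*, 2005]. In the other direction we have:

**Lemma 2.2.** *Suppose that an affine function has at least $N\ge1$ sign changes along a central path of $\mathcal P$. For every $\varepsilon>0$, some affine image of $\mathcal P$ has a central path of total curvature at least $(N-1)\pi-\varepsilon$.*

*Proof.* Let $w$ be the gradient of the affine function. By the mean value theorem, $\langle w,\gamma'\rangle$ has alternating signs at $N$ increasing points. Invertible affine maps carry central paths to central paths. Apply $\mathrm{id}+\Lambda ww^T$ and let $\Lambda\to\infty$. The unit tangents at the $N$ points tend alternately to $w/\|w\|$ and $-w/\|w\|$, so each of the $N-1$ angles between consecutive ones tends to $\pi$. ■

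## 3. A Harmonic Function Attached to a Chord

In this section and the next, $n=2$. Given $w$ not parallel to $c$, we use the coordinates $y=\langle c,x\rangle$ and $z=\langle w,x\rangle$, and write

$$S(y,z)=S_0+yS_1+zS_2.$$

The complete path is the graph of the analytic function $\varphi$ defined by $f_z(y,\varphi(y))=0$. Our task is to count the sign changes of $\varphi'$.

Throughout this section we assume the following condition, which will be obtained by perturbation in Sec. 4.

**(G)** *$S_1$ is invertible, and $\dim\ker S(y,z)\le1$ for all real $y,z$.*

Let $J$ be the open interval of values taken by $z$ on $\operatorname{Int}\mathcal P$. For $h\in J$, the *chord* at height $h$ is the interval $\{y:S(y,h)\succ0\}$. Choose $y_0$ in the chord. Simultaneous diagonalization gives a real invertible matrix $T$ such that

$$T^TS(y,h)T=\operatorname{Diag}\bigl(1+\lambda_k(y-y_0)\bigr). \tag{2}$$

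By (G), the $\lambda_k$ are nonzero and distinct. Therefore

$$\det S(y,h)=\det S_1\prod_{k=1}^m\bigl(y-r_k(h)\bigr),$$

with real roots $r_1(h)<\dots<r_m(h)$ that depend analytically on $h\in J$.

The roots cut the real line into the *gaps* $G_k(h)=(r_k(h),r_{k+1}(h))$, $0\le k\le m$, where $r_0=-\infty$ and $r_{m+1}=+\infty$. The chord is one of these gaps, say $G_\kappa(h)$. By continuity, $\kappa$ does not depend on $h$. There are $m$ other gaps.

Consider the following rational function of the complex variable $y$:

$$R(y,h)=-\operatorname{tr}\bigl(S(y,h)^{-1}S_2\bigr)=\sum_{k=1}^m\frac{r_k'(h)}{y-r_k(h)}.$$

On the chord $R=-f_z$. So there $R_h>0$, and $R$ has the sign of $h-\varphi(y)$. Let $\mathbb H$ denote the open upper half plane.

**Definition 3.1.** For $h\in J$ and $y$ in $\mathbb H$ or in a gap, put

$$U(y,h)=\operatorname{Im}\int_{y_0}^yR(\zeta,h)\,d\zeta=\sum_{k=1}^mr_k'(h)\arg\bigl(y-r_k(h)\bigr)-\pi\sum_{k>\kappa}r_k'(h).$$

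Here the integral is taken through $\mathbb H$, and the arguments lie in $[0,\pi]$.

This function does not depend on the choice of $y_0$ in the chord. It is jointly continuous, and $U(\cdot,h)$ is bounded and harmonic on $\mathbb H$. On the gap $G_k(h)$ it has a constant value $\sigma_k(h)$, which is analytic in $h$, and $\sigma_\kappa=0$. For real $a$ we have

$$\frac{\partial}{\partial\eta}U(a+\mathrm i\eta,h)=\operatorname{Re}R(a+\mathrm i\eta,h). \tag{3}$$

The proof of the upper bound rests on the next lemma.

**Lemma 3.1.** *For $y\in\mathbb H$ and $h\in J$ we have $U_h(y,h)>0$. Each $\sigma_k$ is nondecreasing on $J$.*

*Proof.* We may keep $y_0$ fixed while $h$ varies slightly. Let $m_{kl}$ be the entries of the real symmetric matrix $T^TS_2T$. This matrix is nonzero because $\mathcal P$ is compact. By (2),

$$R_h(y_0+\zeta,h)=\operatorname{tr}(S^{-1}S_2S^{-1}S_2)=\sum_{k,l}\frac{m_{kl}^2}{(1+\lambda_k\zeta)(1+\lambda_l\zeta)}.$$

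For $v=y-y_0\in\mathbb H$,

$$\int_0^v\frac{d\zeta}{(1+\lambda_k\zeta)(1+\lambda_l\zeta)}=\int_0^1\frac{v\,d\theta}{1+(\theta\lambda_k+(1-\theta)\lambda_l)v}.$$

Indeed, both sides equal the divided difference of $\lambda\mapsto\ln(1+\lambda v)$ at $\lambda_k,\lambda_l$, or its derivative when $k=l$. For every real $\lambda$,

$$\operatorname{Im}\frac{v}{1+\lambda v}=\frac{\operatorname{Im}v}{|1+\lambda v|^2}>0.$$

Summing over $k,l$ gives $U_h>0$.

A point $a$ of the $k$th gap stays in that gap for nearby heights. So locally $\sigma_k(h)=\lim_{\eta\downarrow0}U(a+\mathrm i\eta,h)$ is a limit of increasing functions of $h$. ■

Put

$$\Omega^+(h)=\{y\in\mathbb H:U(y,h)>0\},\qquad \Omega^-(h)=\{y\in\mathbb H:U(y,h)<0\}.$$

By the lemma, $\Omega^+(h)$ grows with $h$ and $\Omega^-(h)$ shrinks. If $\sigma_k(h)\ne0$, every point of $G_k(h)$ is the center of a half disk on which $U$ has the sign of $\sigma_k(h)$. Since the gap is connected, these half disks lie in a single component of $\Omega^+(h)$ or of $\Omega^-(h)$. We denote this component by $\Omega_k(h)$.

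**Lemma 3.2.**

(a) *Every component of $\Omega^+(h)$ is $\Omega_k(h)$ for some $k$ with $\sigma_k(h)>0$. Every component of $\Omega^-(h)$ is $\Omega_k(h)$ for some $k$ with $\sigma_k(h)<0$.*

(b) *Let $h<h'$. If $\sigma_k(h)>0$, then $\Omega_k(h)\subset\Omega_k(h')$. If $\sigma_k(h')<0$, then $\Omega_k(h')\subset\Omega_k(h)$.*

*Proof.* We treat positive components; the negative case is the same.

(a) Suppose that a component $\Omega$ of $\Omega^+(h)$ is not of the stated form. Its boundary then contains no point of a gap with $\sigma_k(h)>0$. Hence $U$ has a limit at most $0$ at every boundary point of $\Omega$, except possibly at $r_1(h),\dots,r_m(h)$ and $\infty$. For bounded harmonic functions on a subdomain of $\mathbb H$, the maximum principle allows finitely many exceptional boundary points [Ransford, 1995, Sec. 3.6]. It gives $U\le0$ on $\Omega$, a contradiction.

(b) By Lemma 3.1, $\sigma_k>0$ on $[h,h']$. Fix $h_*$ in this interval. By joint continuity, a small half disk centered at a point of $G_k(h_*)$ lies in $\Omega_k(h_1)$ for every $h_1$ near $h_*$. If $h_1<h_2$ are two such heights, then $\Omega_k(h_1)$ is a connected subset of $\Omega^+(h_2)$ that meets $\Omega_k(h_2)$, so it is contained in $\Omega_k(h_2)$. By compactness, finitely many such steps lead from $h$ to $h'$. ■

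## 4. The Upper Bound in the Plane

**Proposition 4.1.** *For every admissible $S$ of size $m$ in two variables, $\varphi'$ has at most $m-2$ sign changes.*

*Proof.* Compactness of $\mathcal P$ forces $m\ge2$. Suppose that $\varphi'$ takes alternating signs at $N+1$ points, with $N\ge1$. We show that $N\le m-2$.

*Step 1. General position.* The region $\mathcal P$ is compact exactly when $yS_1+zS_2\succeq0$ has no nonzero solution. Admissibility is therefore an open condition on $(S_0,S_1,S_2)$. By the implicit function theorem, the $N+1$ signs also persist under small perturbations.

First perturb $S_1$ to make it invertible. The real symmetric matrices with kernel of dimension at least two form an algebraic set $Z$ of codimension three. So $Z+\operatorname{span}(S_1,S_2)$ has empty interior, and we may move $S_0$ outside it. Now (G) holds. Even when we start from a polygon, the perturbed matrices are in general not diagonal.

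Next replace $z$ by $z-\varepsilon y$. This replaces $\varphi$ by $\varphi-\varepsilon y$ and $S_1$ by $S_1+\varepsilon S_2$, and it preserves (G) when $\varepsilon$ is small. If $\varepsilon$ is a small regular value of $\varphi'$, then $\varphi'-\varepsilon$ has $N$ simple zeros $y_1<\dots<y_N$, which vary smoothly with $\varepsilon$. The critical values $\varphi(y_j)-\varepsilon y_j$ have distinct derivatives $-y_j$ with respect to $\varepsilon$, so a further small change makes these values distinct.

We may thus assume that (G) holds and that $\varphi$ has $N$ nondegenerate local extrema at $N$ distinct heights. Call these the *turning heights*.

*Step 2. The quantity to be followed.* Let $\nu_\pm(h)$ be the number of components of $\Omega^\pm(h)$. These numbers are finite by Lemma 3.2(a). Put $\chi=\nu_+-\nu_-$. For $h<h'$, inclusion defines two maps between sets of components:

$$\iota_+:\pi_0\Omega^+(h)\to\pi_0\Omega^+(h'),\qquad \iota_-:\pi_0\Omega^-(h')\to\pi_0\Omega^-(h).$$

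Call a component of either target *missed* if it is not in the image. Comparing cardinalities, we get

$$\chi(h')-\chi(h)\le\#\{\text{missed components}\}-\delta, \tag{4}$$

where $\delta=1$ if at least one of the two maps is not injective, and $\delta=0$ otherwise.

Each $\sigma_k$ is analytic and nondecreasing. Either it vanishes identically, or it has at most one zero, where it passes from negative to positive. In the latter case we call that zero the *threshold* of the $k$th gap.

Suppose that $h$ and $h'$ are not thresholds. By Lemma 3.2, every missed component is $\Omega_k(h')$ or $\Omega_k(h)$ for some gap $k$ whose threshold lies in $(h,h')$. In particular, $\chi(h')\le\chi(h)$ if $[h,h']$ contains no threshold.

*Step 3. A threshold accounts for at most one missed component.* Let $h_*$ be the threshold of the $k$th gap. We claim that if $h<h_*<h'$ are close enough to $h_*$, then $\Omega_k(h')$ and $\Omega_k(h)$ are not both missed.

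The rational function $R(\cdot,h_*)$ is not identically zero, because $\varphi$ is analytic and not constant. Choose $a\in G_k(h_*)$ with $R(a,h_*)\ne0$, and suppose first that $R(a,h_*)>0$. There is $\eta_0>0$ such that $\operatorname{Re}R>0$ on the segment from $a$ to $b=a+\mathrm i\eta_0$, at all heights near $h_*$. By (3), $U$ increases along this segment.

Since $\sigma_k(h_*)=0$, we have $U(b,h_*)>0$, and hence $b\in\Omega^+(h)$ for $h$ close to $h_*$. Since $\sigma_k(h')>0$, the function $U(\cdot,h')$ is positive on the whole segment, and hence $b\in\Omega_k(h')$. So $\Omega_k(h')$ is not missed.

If $R(a,h_*)<0$, the same argument gives $b\in\Omega^-(h')\cap\Omega_k(h)$, and $\Omega_k(h)$ is not missed.

*Step 4. At a turning height, $\delta=1$.* Let $h_*=\varphi(a)$ be a turning height, and suppose that $a$ is a local maximum. Differentiating $R(y,\varphi(y))=0$ twice gives $R=R_y=0$ and $R_{yy}=-R_h\varphi''>0$ at $(a,h_*)$. Consequently

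$$U(a+\rho e^{\mathrm i\theta},h_*)=\tfrac16R_{yy}(a,h_*)\,\rho^3\sin3\theta+O(\rho^4).$$

For small $\rho_0$, the two oblique segments $0<\rho\le\rho_0$, $\theta\in\{\pi/6,5\pi/6\}$, lie in $\Omega^+(h_*)$. The vertical segment between them lies in $\Omega^-(h_*)$. Let $b_1,b_2$ be the outer endpoints of the oblique segments.

By Lemma 3.2(a), the component containing the vertical segment reaches a gap other than the chord. So there is a simple polygonal arc from $a$ to a point of that gap which starts vertically and lies in $\Omega^-(h_*)$ apart from its endpoints. This arc cuts $\mathbb H$ into two parts. The oblique segments do not meet it, and they leave $a$ on opposite sides of it. Hence $b_1$ and $b_2$ lie in different components of $\Omega^+(h_*)$.

For $h<h_*$ close to $h_*$, both points belong to $\Omega^+(h)$. Since $\Omega^+(h)\subset\Omega^+(h_*)$, they lie in different components of $\Omega^+(h)$.

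For $h'>h_*$ close to $h_*$, the point $a$ is still in the chord, and $R(a,h')>0$. By (3), a half disk centered at $a$ lies in $\Omega^+(h')$. So do the two oblique segments, by monotonicity. Thus $b_1$ and $b_2$ lie in the same component of $\Omega^+(h')$, and $\iota_+$ is not injective.

Replacing $z$ by $-z$ changes $U(y,h)$ into $-U(y,-h)$. It follows that at a local minimum $\iota_-$ is not injective.

*Step 5. The count.* Choose $h_0<h_1$ in $J$, neither of them a threshold, such that $(h_0,h_1)$ contains all the turning heights. Let $\tau$ be the number of gaps whose threshold lies in $(h_0,h_1)$.

Subdivide $[h_0,h_1]$ into short intervals centered at the thresholds and turning heights, and intervals containing none of these heights. Adding the inequalities (4) and using Steps 3 and 4, we obtain $\chi(h_1)-\chi(h_0)\le\tau-N$. Equivalently,

$$N\le\bigl(\tau+\nu_+(h_0)+\nu_-(h_1)\bigr)-\nu_-(h_0)-\nu_+(h_1).$$

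By Lemma 3.2(a), $\nu_+(h_0)$ is at most the number of gaps with $\sigma_k(h_0)>0$, and $\nu_-(h_1)$ is at most the number with $\sigma_k(h_1)<0$. By monotonicity, these two classes of gaps and the class counted by $\tau$ are pairwise disjoint. None contains the chord. So the expression in parentheses is at most $m$.

Finally, Step 4 shows that both $\Omega^+$ and $\Omega^-$ are nonempty at a turning height. By monotonicity, $\nu_-(h_0)\ge1$ and $\nu_+(h_1)\ge1$. Hence $N\le m-2$. ■

**Theorem 4.1.** *For an admissible map $S$ from $\mathbb R^2$ to the real symmetric $m\times m$ matrices, every complete path has total curvature at most $(m-2)\pi$. In particular, this bound holds for every central path of a compact polygon described by $m$ inequalities.*

*Proof.* We have $\langle w,\gamma'\rangle=\varphi'(y)\langle c,\gamma'\rangle$ and $\langle c,\gamma'\rangle<0$. Apply Proposition 4.1 and Lemma 2.1. ■

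**Corollary 4.1.** *Let $p$ be a real polynomial of degree $m$ on $\mathbb R^2$ with $p(0)>0$, whose restriction to every line through $0$ has only real roots. Suppose that the component of $\{p\ne0\}$ containing $0$ is bounded. Then the complete paths of $f=\ln p$ in this component have total curvature at most $(m-2)\pi$.*

*Proof.* By [Helton & Vinnikov, 2007], such a polynomial can be written $p(x)=p(0)\det(I+x_1S_1+x_2S_2)$, with $S_1,S_2$ real symmetric of size $m$. The component in question is the set where this matrix is positive definite, so Theorem 4.1 applies. ■

## 5. Sharpness and Polytopes with Few Facets

The lower bounds use a common construction. Let $e=(1,\dots,1)^T$. Call a matrix $M$ *centered* if its columns are linearly independent and each has sum zero. The polytope $\{\xi:e+M\xi\ge0\}$ is then compact, with analytic center $0$.

Denote by $\xi(t)$ its central path for $c=(1,0,\dots,0)^T$, and put $s(t)=e+M\xi(t)$. If $M_i$ is the $i$th row of $M$, then

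$$\sum_i\frac{M_i^T}{s_i(t)}=tc. \tag{5}$$

The first coordinate $\xi_1(t)$ decreases strictly from $\xi_1(0)=0$.

**Lemma 5.1.** *Let $M$ be centered, and let $\alpha,\beta$ be vectors with sum zero such that*

$$M'=\begin{pmatrix}M&\alpha\\0&\beta\end{pmatrix}$$

*is centered. The lower block may be empty. Then the last coordinate $z(t)$ of the central path of $M'$ has the sign of*

$$\rho(t)=\sum_i\frac{\alpha_i}{s_i(t)}$$

*whenever $\rho(t)\ne0$. Here $s(t)$ refers to the path of $M$.*

*Proof.* By (5) and $\sum\beta_i=0$, the concave function maximized by the new path at time $t$ has gradient $(0,\rho(t))$ at the point $(\xi(t),0)$. If $\rho(t)\neq0$, its maximum exceeds its value at that point. By concavity, the excess is at most $\rho(t)z(t)$. ■

We choose $\alpha$ by partial fractions. If $\beta_1,\dots,\beta_l$ are distinct and nonzero, the identity

$$\sum_{i=1}^l\frac{\alpha_i}{1+\beta_ix}=\frac{p(x)}{\prod_{i=1}^l(1+\beta_ix)} \tag{6}$$

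defines a linear bijection between vectors $\alpha\in\mathbb R^l$ and polynomials $p$ of degree at most $l-1$. Under it, $\sum\alpha_i=p(0)$.

**Theorem 5.1.** *For $m\ge3$ we have $K(2,m)=(m-2)\pi$. This supremum is approached by polygons with exactly $m$ edges.*

*Proof.* By Theorem 4.1, only the lower bound is needed. Let $\theta_i=\theta_0+2\pi i/m$, with $\theta_0/\pi$ irrational. The numbers $\beta_i=\cos\theta_i$, $1\le i\le m$, are distinct and nonzero, and their sum is zero. Let $M$ be the single column $\beta$.

For $0\le r\le m-2$, the function $\sin\theta\cos^r\theta$ is a linear combination of $\sin\theta,\dots,\sin(m-1)\theta$. Hence $\sum_i\sin\theta_i\cos^r\theta_i=0$. Expanding (6) at $x=0$, we see that the vector $(\sin\theta_i)$ corresponds to $p_0x^{m-1}$ for some $p_0\ne0$.

Let $\alpha$ correspond instead to

$$p(x)=p_0\,x(x+\varepsilon)\cdots(x+(m-2)\varepsilon).$$

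For small $\varepsilon>0$, the matrix $M'=(\beta\ \ \alpha)$ is centered, and its rows are close to $(\cos\theta_i,\sin\theta_i)$. Its polygon is close to a regular $m$-gon, so it has $m$ edges.

For small $\varepsilon$, the coordinate $\xi_1(t)$ passes through all $m-2$ negative roots of $p$. By Lemma 5.1, $z(t)$ takes alternating signs at $m-1$ positive times. Also $z(0)=0$. Subtract from $z$ a sufficiently small constant with the same sign as the first of those $m-1$ values. The resulting affine function has at least $m-1$ sign changes for $t>0$, and Lemma 2.2 applies. ■

The leading term $\pi m$ of this lower bound is due to [Deza *et al.*, 2008], with different polygons. We now iterate the construction and pass to reciprocal slacks.

**Theorem 5.2.** *Let $k\ge1$, $n\ge3k$ and $l=\lfloor(n+k)/k\rfloor$. Then*

$$\pi\bigl((l-2)^k-1\bigr)\le K(n,n+k)\le2\pi(n-1)\binom{n+k-1}{k-1}.$$

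*The lower bound remains valid when the supremum is restricted to polytopes with exactly $n+k$ facets. In particular, $K(n,n+k)=\Theta(n^k)$ for each fixed $k$.*

*Proof.* Put $m=n+k$. Theorem 1.1 of [Dedieu *et al.*, 2005] bounds the total curvature of the curve $(\gamma,A\gamma-b)$ by $2\pi(n-1)\binom{m-1}{n}$. Multiplying $A$ and $b$ by $\varepsilon>0$ does not change $\gamma$. Letting $\varepsilon\to0$ gives (1), by lower semicontinuity of length. This is the upper bound.

For the lower bound, divide the $m$ indices into $k$ blocks of sizes $l_j\ge l\ge4$. For each block choose $\beta^j\in\mathbb R^{l_j}$ with sum zero and with distinct nonzero entries, at least two of each sign.

We construct, for $j=1,\dots,k$, a centered matrix $M^j$ with $j$ columns and with rows indexed by the first $j$ blocks. We also construct a vector $\alpha^j$, supported on the $j$th block and with sum zero, such that

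$$\rho_j(t)=\sum_i\frac{\alpha_i^j}{s_i(t)}$$

has at least $(l-2)^j$ sign changes along the central path of $M^j$.

Start with $M^1=\beta^1$. Define $\alpha^1$ by (6), with $p(x)=x(x+\varepsilon)\cdots(x+(l_1-2)\varepsilon)$ and $\varepsilon>0$ small. Then $\rho_1$ has at least $l_1-2$ sign changes.

Suppose that $\rho_j$ has at least $N$ sign changes, and set

$$M^{j+1}=\begin{pmatrix}M^j&\alpha^j\\0&\beta^{j+1}\end{pmatrix}.$$

This matrix is centered. By Lemma 5.1, the last coordinate $z(t)$ of its path takes alternating signs at $N+1$ times. Choose $\delta>0$ smaller than the absolute values of $z$ at those times. Define $\alpha^{j+1}$ by (6), using $\beta^{j+1}$ and a polynomial $p$ with $l_{j+1}-1$ simple roots in $(-\delta,\delta)$, one of which is $0$.

The slacks of the new rows are $1+\beta_i^{j+1}z(t)$. So $\rho_{j+1}(t)$ has the sign of $p(z(t))$. Since $z$ traverses $[-\delta,\delta]$ at least $N$ times, $\rho_{j+1}$ has at least $N(l_{j+1}-1)$ sign changes. This completes the induction.

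Let $C_1,\dots,C_k$ be the columns of $M^k$, and put

$$\mathcal Q=\{u\in\mathbb R^m:u\ge0,\ \langle e,u\rangle=1,\ \langle C_j,u\rangle=0\text{ for }2\le j\le k\}.$$

The vectors $e,C_1,\dots,C_k$ are independent and $e/m\in\mathcal Q$. So $\mathcal Q$ is a compact polytope of dimension $n$, on which the objective $-\langle C_1,u\rangle$ is not constant. We identify its affine hull with $\mathbb R^n$.

Along the path of $M^k$, define

$$\omega(t)=\sum_i\frac1{s_i(t)},\qquad u_i(t)=\frac1{\omega(t)s_i(t)}.$$

By (5), $u(t)\in\mathcal Q$. The gradient of $\sum\ln u_i$ at $u(t)$ is

$$\omega s=\omega e+\omega\xi_1C_1+\dots+\omega\xi_kC_k.$$

Modulo the normals to $\mathcal Q$, this is the multiple $-\omega\xi_1>0$ of $-C_1$. Thus $u(t)$ lies on the central path of $\mathcal Q$, with parameter $-\omega(t)\xi_1(t)$.

The point $u(t)$ determines $s(t)$ up to a scalar, and $\sum s_i=m$ fixes the scalar. So $t\mapsto u(t)$ is injective, and the continuous change of parameter is monotone. The linear function $\langle\alpha^k,u(t)\rangle=\rho_k(t)/\omega(t)$ therefore has at least $(l-2)^k$ sign changes along the central path of $\mathcal Q$. Lemma 2.2 gives the lower bound.

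It remains to count facets. It suffices to find, for each $i$, a point of $\mathcal Q$ whose only zero coordinate is $u_i$. Choose the blocks of $u$ in order, all entries being positive except $u_i=0$. The first block is arbitrary. For $j\ge2$, the equation $\langle C_j,u\rangle=0$ prescribes the scalar product of the $j$th block with $\beta^j$. Any prescribed value can be obtained, because $\beta^j$ has entries of both signs even after one entry is deleted. Finally, rescale $u$ to have sum one. ■

## 6. Example

For $k=2$ there is an explicit program with a better constant. Let $m\ge4$ and $a_i=(-\lambda)^i$, $1\le i\le m$, with $\lambda$ large. We minimize the variance of a probability distribution of mean zero on these points:

$$\min\ \sum_ia_i^2u_i\qquad\text{subject to}\qquad u\ge0,\quad\sum_iu_i=1,\quad\sum_ia_iu_i=0.$$

The feasible set has dimension $n=m-2$. It has $m$ facets, because at least two of the $a_i$ have each sign. Put $\Pi(\zeta)=\prod_i(\zeta-a_i)$.

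**Proposition 6.1.** *For all sufficiently large $\lambda$, the linear function $L(u)=\sum_iu_i/\Pi'(a_i)$ has at least $\binom{m-1}{2}$ sign changes along the central path. Consequently, for $n\ge2$,*

$$K(n,n+2)\ge\pi\left(\binom{n+1}{2}-1\right).$$

*Proof.* A positive feasible point $u$ is the central point with parameter $t>0$ exactly when the numbers $1/u_i$ are the values at the $a_i$ of a quadratic polynomial with leading coefficient $t$. Therefore every $\zeta\in\mathbb H$ satisfying

$$E(\zeta):=\sum_i\frac{a_i}{|\zeta-a_i|^2}=0$$

gives a point of the central path, with $u_i$ proportional to $|\zeta-a_i|^{-2}$. This correspondence is continuous. It is also injective, since $u$ determines the quadratic and hence its roots $\zeta,\bar\zeta$. Taking imaginary parts in

$$\frac1{\Pi(\zeta)}=\sum_i\frac1{\Pi'(a_i)(\zeta-a_i)}$$

shows that $L(u)$ has the sign of $\operatorname{Im}\Pi(\zeta)$.

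Fix $1\le j\le m-1$, and write $\zeta=\lambda^{j+1/2}v$ with $1/2\le|v|\le2$. As $\lambda\to\infty$, the terms $i=j$ and $i=j+1$ dominate $E$, and

$$(-1)^j\lambda^{j+1}E(\zeta)\longrightarrow|v|^{-2}-1$$

uniformly, together with first derivatives in $v$. For large $\lambda$, the equation $E=0$ thus defines an arc in the upper half of this annulus, parametrized by $\arg v\in(0,\pi)$. Uniformly on the annulus,

$$\Pi(\zeta)=\zeta^j\prod_{i>j}(-a_i)\,\bigl(1+o(1)\bigr).$$

So $\operatorname{Im}\Pi$ alternates in sign at the $j$ points of the arc with arguments $(r-\tfrac12)\pi/j$, $1\le r\le j$.

The $m-1$ annuli are disjoint, and so are the corresponding pieces of the central path. The number of sign changes is therefore at least $\sum_{j=1}^{m-1}(j-1)=\binom{m-1}{2}$. The last assertion follows from Lemma 2.2. ■

For $n=2$ the proposition gives $2\pi$, which is the exact value $K(2,4)$. For $n=3$ it gives $K(3,5)\ge5\pi$, so the bound $(m-2)\pi$ of Theorem 4.1 does need the hypothesis of two variables.

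*Rem 6.1.* The generic degree of the algebraic curve containing the central path is $D=\binom{m-1}{n-1}$ [De Loera *et al.*, 2012]. In this notation, Theorem 5.1 says that $K(n,m)=\pi(D-1)$ when $n=2$, and Proposition 6.1 says that $K(n,m)\ge\pi(D-1)$ when $m=n+2$. We do not know whether $K(n,m)\le\pi(D-1)$ holds in every dimension.
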